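# Frequency-aware Embedding Learning with Optimal Data and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding tables are trained on streams with very uneven token frequencies, and they are limited by memory as much as by data. We determine how well they can be learned under both limits. Consider the logistic loss and any user and item frequencies. With $T$ samples and $S$ bits, the minimax excess test risk over all norm-bounded embeddings is $\min_{s\le S}\{s/T+\Phi_s\}$, up to polylogarithmic factors in the risk and in $S$. Here $\Phi_s$ is an explicit function of the two frequency tails. One algorithm attains this rate for all frequencies, without knowing them. It reads the data once, updates two rows per sample with counter-based learning rates, and assumes nothing about which users meet which items. The lower bound allows unlimited resources during training and charges only for the final model. Hence learning an optimal table needs essentially no more memory than storing it.

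## 1 Introduction

A recommendation model assigns a vector to each user and item, called a token, and scores an interaction by comparing two vectors. A few tokens occur constantly and most occur rarely. The table of vectors can occupy terabytes, and the data are often read only once.

Li et al. (2021) proposed to use this imbalance directly. Their Frequency-aware SGD gives a token of frequency $p_k$ a learning rate proportional to $p_k^{-1/2}$. Its counter-based variant, CF-SGD, needs one extra number per token and matches Adagrad in their industrial experiments. They note that the guarantees of Adagrad (Duchi et al., 2011) require convexity and do not cover even factorization models. Their own theory bounds the gradient norm of each row, and they ask whether those bounds are minimax optimal.

A small gradient does not imply good predictions: with inner-product scores, the zero table is stationary. We therefore pose the minimax question for the test loss, and we charge for memory as well as data.

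> **Questions.** *Given the token frequencies, what is the smallest test error achievable with $T$ samples and $S$ bits? Can one pass of sparse, counter-based updates achieve it?*

**Our contributions.** We answer both questions up to polylogarithmic factors.

- We introduce Counter-based Chained SGD (CC-SGD). With width $d$, its excess risk over the best norm-bounded table *of any width* is $\tilde O\big(\sum_k\min\{p_k,\sqrt{p_k/T}\}+1/d\big)$. This global guarantee holds for every interaction distribution and every smooth, Lipschitz, convex loss of the score (Theorem 1).
- For the logistic loss, we determine the minimax risk for every frequency profile, sample size and memory budget (Theorems 2 and 3). The optimal allocation gives the $m$-th new token in the stream width about $S/m$.
- Under power-law frequencies, tables of uniform width need polynomially more memory, whichever optimizer trains them (Corollary 2).

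### 1.1 Related Literature

**Learning bounded factorizations.** Our benchmark is the max-norm ball, which is learnable at rate $\sqrt{N/T}$ for $N$ tokens (Srebro and Shraibman, 2005). Cai and Zhou (2013) treat binary labels, and Hazan et al. (2012) and Christiano (2014) give online versions. These methods store either the sample or an $N\times N$ matrix, which takes memory of order $\min\{N/\epsilon^2,N^2\}$ at accuracy $\epsilon$. Even for uniform frequencies, we reduce this to the optimal $\tilde O(N/\epsilon)$ with the same sample size up to logarithms. The small-memory one-pass guarantees of Jin et al. (2016) and Lin and Ye (2016) assume a low-rank ground truth, with uniform sampling or Gaussian features.

**Frequency-dependent widths.** Ginart et al. (2021) introduced mixed-dimension tables for recommendation. They analyze the data-limited and memory-limited regimes separately and leave the joint regime open. Papageorgiou (2026) allocates a dimension budget among categorical predictors by balancing approximation and estimation errors. We know of no earlier minimax characterization of the joint regime.

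**Techniques.** An ordered product of matrices need not grow when their sum has a large eigenvalue, and Oja's algorithm can have linear regret for this reason (arXiv:2612.14446). Sutter et al. (2017) control the sum through products with a complex parameter, and arXiv:2612.21107 uses a related argument for online PCA. Our Lemma 3 is a polynomial version of that idea, which tolerates row-dependent, changing learning rates. We also use dual averaging (Nesterov, 2009), sketch switching (Ben-Eliezer et al., 2020), and Frank–Wolfe averaging of online iterates (Hazan and Kale, 2012; Cutkosky, 2019).

**Notations:** $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive constants, absolute unless stated otherwise. $\tilde O$ hides powers of $\log T$ and the constants in the assumptions.

## 2 Problem Setup

Let $U$ and $V$ be disjoint finite sets of users and items, with $X=U\cup V$ and $N=|X|$. Samples $(i,j,y)\in U\times V\times\{\pm1\}$ are drawn independently from an unknown distribution $\mathcal D$. The label may be random given the pair. Write $D(i,j)$ for the probability of a pair, and $p_k$ for the probability that token $k$ occurs. The risk of a score matrix $M$ and the benchmark are

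$$f(M)=\mathbb E_{\mathcal D}\,\ell(M_{ij},y),\qquad f^*=\inf\big\{f(M^*):\ M^*_{ij}=\langle\theta_i,\theta_j\rangle,\ \|\theta_k\|^2\le B\ \ \forall k\in X\big\}.$$

The infimum ranges over embeddings of every dimension.

**Assumption 1 (Smooth convex loss).** Each $\ell(\cdot,y)$ is convex, $|\ell'|\le1$, and $\ell'$ is $L$-Lipschitz.

**Assumption 2 (Curvature).** Each $\ell(\cdot,y)$ is $\mu$-strongly convex on $[-B,B]$.

The logistic loss $\log(1+e^{-ya})$ satisfies both, with $L=1/4$ and $\mu=e^{-B}/4$. The risk is still non-convex in the embeddings.

Our algorithm stores each row as several *chains*. A chain is a tuple $x=(x^0,\dots,x^q)$ of vectors whose *seed* $x^0$ never changes. Define

$$|x|^2=\sum_{l=1}^q\|x^l\|^2,\qquad [x,z]=\sum_{l=1}^q\big(\langle x^l,z^{l-1}\rangle+\langle x^{l-1},z^l\rangle\big).$$

Thus $\|x\|^2=\|x^0\|^2+|x|^2$ and $|[x,z]|\le2\|x\|\|z\|$. Token $k$ has learning rate $1/\lambda_k$. There are two operations.

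- **Halve$(k)$.** Double $\lambda_k$, and divide $x_k^1,\dots,x_k^q$ by two.
- **Step$(i,j,g)$.** For $l=1,\dots,q$ in order, set
$$x_i^l\leftarrow x_i^l-\frac g{\lambda_i}\bar x_j^{\,l-1},\qquad x_j^l\leftarrow x_j^l-\frac g{\lambda_j}\bar x_i^{\,l-1}.$$
A bar denotes the average of the values before and after this Step. Layer $l-1$ has already been updated, so the rule is explicit.

Each layer therefore takes an SGD step that uses the partner's previous layer as its feature vector.

Set $q=\lceil\log_2T\rceil+8$ and $\kappa=8qB$. Let $d_0=O(\log T)$ be the least power of four with $2qe^{-d_0/24}\le T^{-2}$.

> **Algorithm 1: Counter-based Chained SGD (CC-SGD)**
>
> **Input:** $T\ge2$ and a number of phases $R$ dividing $T$.
>
> **Initialize:** $\lambda_k=1$, $c_k=0$ and $M^0=0$. Give each token $R$ chains $x_{k,1},\dots,x_{k,R}$, with independent uniform seeds in $\{\pm d_0^{-1/2}\}^{d_0}$ and all other layers zero. Every operation acts on all $R$ copies, which share $\lambda_k$.
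>
> **For** phase $r=1,\dots,R$, consisting of $T/R$ rounds:
>
> 1. Set all $h_k=0$. Draw a uniform round $\tau_r$ of the phase.
> 2. In each round $t$:
>    - If $t=\tau_r$, then for every $k$ save $z_{k,r}=x_{k,r}$ if $|x_{k,r}|\le16$, and $z_{k,r}=0$ otherwise.
>    - Read $(i_t,j_t,y_t)$. For $k\in\{i_t,j_t\}$, increment $c_k$ and $h_k$, and apply Halve$(k)$ while $\lambda_k<\max\{\sqrt{c_k},3h_k\}$.
>    - Let $g_t\in[-1,1]$ be a multiple of $2^{-q}$ within $2^{-q}$ of $\ell'(M^{r-1}_{i_tj_t},y_t)$. Apply Step$(i_t,j_t,g_t)$.
> 3. *Test* each $k$ with $h_k\ge1$: if $|x_{k,r}|>2$, apply Halve$(k)$ once.
> 4. Define, implicitly, $M^r_{ij}=\frac\kappa r\sum_{r'\le r}[z_{i,r'},z_{j,r'}]$.
>
> **Output:** $M^R$.

Since $[\cdot,\cdot]$ is bilinear, $M^R$ is an ordinary inner-product table of width $d=R(q+1)d_0=O(R\log^2T)$. Its rows have squared norm $O(B\log T)$, slightly more than the benchmark allows.

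**Remark 1.** We will also run Algorithm 1 on parts of a stream. We therefore allow each round to be *blank* with probability $1-\pi$. A blank round supplies no sample and has $g_t=0$. In that case $f$, $f^*$ and $p_k$ are defined by a measure $\mathcal D$ of total mass $\pi$.

## 3 Theoretical Results

We first bound the risk at a fixed width. We then let the width depend on the token and show that the result is optimal. All proofs are in Appendix A.

### 3.1 Convergence of CC-SGD

**Theorem 1 (CC-SGD).** *Under Assumption 1, for every $\mathcal D$,*

$$\mathbb Ef(M^R)-f^*\le CB\log T\sum_{k\in X}\min\Big\{p_k,\sqrt{\frac{p_k}T}\Big\}+C(B+LB^2)\frac{\pi\log^3T}R .$$

*The algorithm performs $O((T+N)d)$ arithmetic operations and stores $O(Nd)$ numbers of $O(\log^3T)$ bits each.*

The first term has the frequency dependence of Adagrad's bound for sparse convex problems, now for a non-convex model. The sum is at most $\sqrt{2N/T}$, and it is much smaller when frequencies are imbalanced. The second term is $\tilde O(1/d)$, which cannot be improved in general (Proposition 1).

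The proof rests on two facts. If the chains stay bounded, then no fixed table correlates with the gradients by more than $O(qB\sum_k\lambda_k)$. Conversely, a test raises $\lambda_k$ only after the chains have earned a proportional correlation themselves.

### 3.2 Online Allocation of Embedding Dimensions

Rank the users by decreasing frequency, and let $P_m$ be the total frequency of users of rank at least $m$. Define $Q_n$ likewise for items. Thus $P_1=Q_1=1$, and both sequences are eventually zero. For positive integers $s$ and $S$, put

$$\Phi_s=\max_{m,n\ge1,\ mn\ge s}\frac{\min\{P_m,Q_n\}}{\min\{m,n\}},\qquad \mathcal E(T,S)=\min_{1\le s\le S}\Big\{\frac sT+\Phi_s\Big\}.$$

The next algorithm does not know the ranks. It uses the order of first appearance in their place.

> **Algorithm 2: Mixed-dimension CC-SGD**
>
> **Input:** $T\ge6$ and $S\ge1$. Let $T_0$ be the largest power of two at most $T/3$. Let $\bar S$ be the smaller of $T_0$ and the least power of two at least $4S$.
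>
> 1. Read $T_0$ samples. List distinct users in order of appearance, keeping at most $2\bar S-1$. For $m=1,2,4,\dots,\bar S$, let $U_m$ contain the users in positions $m,\dots,2m-1$. Define $V_n$ likewise.
> 2. Read $T_0$ more samples. Let $c_{mn}$ count those in the block $U_m\times V_n$.
> 3. Read $T_0$ more samples and train each block separately.
>    - If $mn\le\bar S$ and $c_{mn}\ge mn\min\{m,n\}$, *tabulate* the block. Count both labels for each pair, and predict the empirical risk minimizer in $[-B,B]$, or zero for an unseen pair.
>    - Otherwise *factorize* it. Run Algorithm 1 with horizon $T_0$ and $R=\bar S/\max\{m,n\}$, treating samples outside the block as blank.
>
> **Output:** the resulting scores $\hat M$, with zero outside the blocks.

Give each block its own coordinates. A user and an item share at most one block, so $\hat M$ is again an inner-product table. The $m$-th listed token stores $\tilde O(S/m)$ numbers.

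**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, Algorithm 2 makes one pass and uses $O(S\log^7T+S\log N)$ bits of working memory. For every $\mathcal D$,*

$$\mathbb Ef(\hat M)-f^*\le C\log^6T\cdot\mathcal E(T,S),$$

*where $C$ depends only on $B$, $L$ and $\mu$.*

**Theorem 3 (Lower bound).** *Take the logistic loss, $B\ge1$, $T\ge2$, and any user and item frequencies. Consider any learner that maps $T$ samples to $S$ bits, from which $\hat M$ is decoded. The learner and decoder may know the frequencies, share randomness, and use unlimited computation. Then some $\mathcal D$ with these frequencies satisfies*

$$\mathbb Ef(\hat M)-f^*\ge c\,\mathcal E(T,40S).$$

For every frequency profile, extra passes, extra optimizer state and other model architectures can therefore improve the worst-case trade-off by polylogarithmic factors only.

### 3.3 When does a frequency-aware table outperform a uniform one?

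**Corollary 1 (Uniform Distribution).** *Suppose there are $K$ equally frequent users and $K$ equally frequent items. If $T\ge K$ and $K\le S\le K^2/4$, then $\mathcal E(T,S)=\Theta(\sqrt{K/T}+K/S)$.*

Here a single width suffices, and Theorem 1 already attains the rate. Under imbalance, a table of uniform width must either drop rare tokens or underfit frequent ones.

**Proposition 1 (Uniform width).** *Take the logistic loss, $B\ge1$, any frequencies, and integers $K,d\ge1$. For some $\mathcal D$ with these frequencies, every table of width $d$ with at most $K$ non-zero user rows has excess risk at least*

$$c\max\big\{P_{K+1},\ \min\{P_{4d},Q_{4d}\}/d\big\}.$$

**Corollary 2 (Polynomial Tail).** *Suppose $|U|,|V|\ge8S$, and the $m$-th largest frequency on each side is proportional to $m^{-\nu}$, with $\nu>1$. With constants depending on $\nu$,*

$$\mathcal E(T,S)=\begin{cases}\Theta\big(T^{-(\nu-1)/\nu}+S^{-(\nu-1)}\big),&1<\nu\le2,\\[2pt] \Theta\big(T^{-\nu/(\nu+2)}+S^{-\nu/2}\big),&\nu\ge2.\end{cases}$$

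*For any fixed $K,d$ with $Kd\le S$, the tables of Proposition 1 have worst-case excess risk $\Omega\big(S^{-\nu(\nu-1)/(2\nu-1)}\big)$, even with unlimited data.*

The uniform-width exponent is strictly worse for every $\nu>1$. At $\nu=2$, the two memory rates are $S^{-1}$ and $S^{-2/3}$. The change at $\nu=2$ reflects a change of bottleneck. Below it, the error comes from tokens that cannot be stored at all. Above it, the error comes from interactions among frequent tokens.

## 4 Conclusion

The two frequency tails determine the optimal trade-off between data, memory and test error for inner-product embeddings, and one pass of sparse updates attains it. We have not optimized the logarithmic factors or tested the algorithms empirically. Our guarantee concerns a modification of CF-SGD. Whether CF-SGD itself attains these rates remains open, as does the case of a trained network on top of the embeddings.

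## Appendix A: Analysis

### A.1 Proof of Theorem 1

For the analysis, give token $k$ a *shadow chain* $\tilde x_k$ with layers in $\mathbb R^X$. Its seed is the basis vector $e_k$, its other layers start at zero, and it undergoes the same operations as the stored chains. Let $\Xi_r$ be the matrix whose columns are the seeds of copy $r$. The operations are linear, so at all times

$$x_{k,r}^l=\Xi_r\tilde x_k^l .$$

A test *fires* if it applies Halve. Call a test *sound* if it fires whenever $|\tilde x_k|>4$ and does not fire whenever $|\tilde x_k|\le1$. Lemmas 1–3 are deterministic and concern any run whose tests are all sound.

Let $\bar c_k$ be the final count of token $k$, and $H_k$ its largest count within a phase. Put $w_k=\sqrt{\bar c_k}+H_k$. Let $W$ be the total increase of $\sum_k\lambda_k$ caused by tests.

The halvings of $k$ caused by counters start from distinct powers of two below $3w_k$. Their number and their total increase of $\lambda_k$ are therefore at most $6w_k$. Since $w_k\ge1$ when $\bar c_k\ge1$, the final values satisfy

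$$\sum_{k:\bar c_k\ge1}\lambda_k\le W+7\sum_kw_k. \tag{1}$$

**Lemma 1.** *At all times $\|\tilde x_k\|\le8$. The same holds for the averages used in each Step.*

*Proof.* We show inductively that $|\tilde x_k|\le4$ at the start of every phase. Let $\rho$ be the largest value of any $|\tilde x_k|$ during the phase. By convexity, it also bounds the averages.

Halve preserves $\lambda_k(\tilde x_k^1,\dots,\tilde x_k^q)$, and a Step adds to it a vector of norm at most $1+\rho$. After $h$ Steps on $k$ in the phase we have $\lambda_k\ge3h$, and $\lambda_k$ never decreases. Hence $\rho\le4+(1+\rho)/3$, which gives $\rho\le6.5$ and $\|\tilde x_k\|\le8$.

A token that ends the phase with $|\tilde x_k|>4$ occurred during it. It is therefore tested and halved, which completes the induction. ∎

Let $A^t_{ij}=[\tilde x_i,\tilde x_j]$, evaluated at the start of round $t$. Lemma 1 gives $|A^t_{ij}|\le128$.

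**Lemma 2.** $\ \sum_tg_tA^t_{i_tj_t}\le-W/4+C\sum_kw_k$.

*Proof.* The energy $\frac12\sum_k\lambda_k|\tilde x_k|^2$ starts at zero and is non-negative. Let $\bar A_t$ be the bracket of the two averaged shadow chains in round $t$. By the identity $\frac12(\|v'\|^2-\|v\|^2)=\langle v'-v,(v+v')/2\rangle$, the Step changes the energy by exactly $-g_t\bar A_t$.

Halve$(k)$ lowers the energy by $\lambda_k|\tilde x_k|^2/4$, in terms of the values before it. For a sound test, this is at least a quarter of the increase in $\lambda_k$. Therefore $\sum_tg_t\bar A_t\le-W/4$.

In a round with no counter halving, the averaged chain of $k\in\{i_t,j_t\}$ is within $4/\lambda_k\le4/\sqrt{c_k}$ of its starting value. Hence

$$|\bar A_t-A^t_{i_tj_t}|\le64\big(c_{i_t}^{-1/2}+c_{j_t}^{-1/2}\big).$$

These terms sum to at most $128\sum_k\sqrt{\bar c_k}$. There are at most $6\sum_kw_k$ other rounds, and each contributes at most $256$. ∎

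**Lemma 3.** *With the final values of $\lambda_k$, every $u\in\mathbb R^X$ satisfies*

$$\Big|\sum_tg_tu_{i_t}u_{j_t}\Big|\le2q\sum_{k:\bar c_k\ge1}\lambda_ku_k^2 .$$

*Proof.* We may assume that $u_k=0$ when $\bar c_k=0$. Write $\mathrm i=\sqrt{-1}$. For real $|\omega|\le1/2$, define

$$v_k^l=\langle\tilde x_k^l,u\rangle,\qquad \zeta_k(\omega)=\sum_{l=0}^q(\mathrm i\omega)^lv_k^l,\qquad J=\sum_k\lambda_k\big(|\zeta_k|^2-u_k^2\big).$$

We have $v_k^0=u_k$, and initially $J=0$. Lemma 1 gives $|v_k^l|\le8\|u\|$ and $|\zeta_k|\le16\|u\|$.

Halve$(k)$ replaces $(\lambda_k,\zeta_k)$ by $(2\lambda_k,(\zeta_k+u_k)/2)$. By convexity of $|\cdot|^2$, it does not increase $J$.

In Step$(i,j,g)$, the change in $\zeta_i$ satisfies

$$\lambda_i\Delta\zeta_i=-g\big(\mathrm i\omega\,\bar\zeta_j-(\mathrm i\omega)^{q+1}\bar v_j^{\,q}\big),$$

and symmetrically for $j$. Bars still denote averages, and a star will denote complex conjugation. Then

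$$\Delta J=2\operatorname{Re}\big(\lambda_i\Delta\zeta_i\,\bar\zeta_i^{\,*}+\lambda_j\Delta\zeta_j\,\bar\zeta_j^{\,*}\big).$$

The term $\mathrm i\omega(\bar\zeta_j\bar\zeta_i^{\,*}+\bar\zeta_i\bar\zeta_j^{\,*})$ is purely imaginary and drops out. What remains is at most $4\cdot2^{-q-1}\cdot8\cdot16\,\|u\|^2\le\|u\|^2/T$.

At the end of the run, $J\le\|u\|^2$. Since $\lambda_k\ge1$, this gives $\sum_k\lambda_k|\zeta_k|^2\le2\sum_k\lambda_ku_k^2$.

Now consider $G(\omega)=\operatorname{Im}\sum_k\lambda_ku_k\zeta_k(\omega)$, a real polynomial of degree at most $q$. By Cauchy–Schwarz, $|G|\le\sqrt2\sum_k\lambda_ku_k^2$ on $[-\frac12,\frac12]$. Halve preserves $\lambda_kv_k^1$, so

$$G'(0)=\sum_ku_k\lambda_kv_k^1=-2\sum_tg_tu_{i_t}u_{j_t}.$$

Bernstein's inequality for polynomials of degree at most $q$ states that $|G'(0)|\le2q\max_{|\omega|\le1/2}|G(\omega)|$. The claim follows. ∎

Fix a benchmark table with scores $M^*$. Apply Lemma 3 to each of its columns and use (1). This gives $-\sum_tg_tM^*_{i_tj_t}\le2qB(W+7\sum_kw_k)$. Add $\kappa$ times Lemma 2. The terms in $W$ cancel because $\kappa=8qB$, leaving

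$$\sum_tg_t\big(\kappa A^t_{i_tj_t}-M^*_{i_tj_t}\big)\le C\kappa\sum_kw_k. \tag{2}$$

**Making the tests sound.** For fixed $v$, Achlioptas (2003) shows that $\frac12\|v\|^2\le\|\Xi_rv\|^2\le\frac32\|v\|^2$ except with probability $2e^{-d_0/24}$. So for a fixed chain $\tilde x$,

$$\tfrac12|\tilde x|\le|\Xi_r\tilde x|\le2|\tilde x|\quad\text{except with probability }T^{-2}. \tag{3}$$

Consider a *corrected run*, in which the outcome of every unsound test is reversed. Let $\mathcal G_r$ be generated by all the samples and by $(\Xi_{r'},\tau_{r'})_{r'<r}$. It determines $M^{r-1}$ and the shadow chains throughout phase $r$, up to the tests. The pair $(\Xi_r,\tau_r)$ is independent of $\mathcal G_r$.

There are at most $2T$ tests. By (3), the true and corrected runs coincide except with probability $2/T$. In both runs all output scores are at most $C\kappa$ in absolute value. Their expected risks therefore differ by at most $C\kappa\pi/T$, and it suffices to analyze the corrected run.

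**From the shadow to the saved chains.** Put $Z^r_{ij}=\kappa[z_{i,r},z_{j,r}]$, and condition on $\mathcal G_r$ and $\tau_r$. Since $\mathbb E\,\Xi_r^\top\Xi_r=I$, the bracket $[\Xi_r\tilde x_i,\Xi_r\tilde x_j]$ at time $\tau_r$ has mean $A_{ij}^{\tau_r}$. Its second moment is $O(1)$, by Lemma 1 and the bound $\mathbb E\|\Xi_rv\|^4\le3\|v\|^4$.

By (3), one of the two chains is replaced by zero with probability at most $2T^{-2}$. Cauchy–Schwarz and averaging over $\tau_r$ give

$$\mathbb E[Z^r_{ij}\mid\mathcal G_r]=\frac RT\sum_{t\in\text{phase }r}\kappa A^t_{ij}+O(\kappa/T).$$

Write $\langle\nabla f(M),Z\rangle=\int\ell'(M_{ij},y)Z_{ij}\,d\mathcal D$. For $t$ in phase $r$, sample $t$ is independent of $(A^t,M^{r-1})$. The rounding error in $g_t$ is at most $1/T$. Hence (2) implies

$$\frac1R\sum_r\mathbb E\big\langle\nabla f(M^{r-1}),Z^r-M^*\big\rangle\le\frac{C\kappa}T\Big(\sum_k\mathbb Ew_k+\pi\Big). \tag{4}$$

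**Averaging.** We have $M^r=M^{r-1}+(Z^r-M^{r-1})/r$. Let $\delta_r=f(M^r)-f(M^*)$. Smoothness followed by convexity gives

$$r\delta_r\le(r-1)\delta_{r-1}+\big\langle\nabla f(M^{r-1}),Z^r-M^*\big\rangle+CL\kappa^2\pi/r. \tag{5}$$

The $R$ phase counts of token $k$ have mean $p_kT/R$ and total variance at most $p_kT$. Thus $\mathbb EH_k\le p_kT/R+\sqrt{p_kT}$, and also $\mathbb EH_k\le p_kT$. Likewise $\mathbb E\sqrt{\bar c_k}\le\min\{p_kT,\sqrt{p_kT}\}$. Since $\sum_kp_k=2\pi$,

$$\frac1T\sum_k\mathbb Ew_k\le\frac{2\pi}R+2\sum_k\min\Big\{p_k,\sqrt{\frac{p_k}T}\Big\}.$$

Sum (5) over $r$, divide by $R$, and apply (4). This proves the risk bound.

**Time and memory.** There are $O(T)$ Steps, halvings and score evaluations, each costing $O(d)$. Initialization, resets and saving cost $O(Nd)$ in total.

In every run, sound or not, induction on $l\ge1$ gives $\|\lambda_kx_{k,r}^l\|\le T^l$. A test can thus fire only while $\lambda_k\le\sqrt q\,T^q$. So every $\lambda_k$ divides a power of two $\lambda_{\max}$ with $\log\lambda_{\max}=O(\log^2T)$. By a second induction, the coordinates of layer $l$ are integer multiples of $d_0^{-1/2}(2^{q+1}\lambda_{\max})^{-l}$. They can therefore be stored exactly in $O(\log^3T)$ bits. ∎

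### A.2 Proof of Theorem 2

Let $\hat P_m$ be the true total frequency of the users that are not among the first $m-1$ listed. Define $\hat Q_n$ likewise.

**Lemma 4.** *For $m\le\bar S$, we have $\mathbb E\hat P_m\le2P_{\lceil m/2\rceil}\ln T+m/T_0$. The same holds for items.*

*Proof.* The case $m=1$ is trivial. Otherwise, let $F$ be the event that at least $m-1$ users are listed.

While fewer than $m-1$ users are listed, a draw adds one with probability equal to the unseen mass. Off $F$, this mass is at least $\hat P_m$ in all $T_0$ draws. Counting expected additions gives $T_0\,\mathbb E[\hat P_m\mathbf 1_{F^c}]\le m-1$.

Call a user *light* if its true rank is at least $\lceil m/2\rceil$, and put $\delta=P_{\lceil m/2\rceil}$. A user listed while the unseen mass exceeds $x$ is light with conditional probability at most $\delta/x$. On $F\cap\{\hat P_m>x\}$, the first $m-1$ users were all listed at such times, and at least $(m-1)/2$ of them are light. By Markov's inequality, this event has probability at most $2\delta/x$. Integrating over $x\in[1/T,1]$ gives $\mathbb E[\hat P_m\mathbf 1_F]\le1/T+2\delta\ln T$. ∎

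**Memory.** There are $O(\log^2T)$ blocks. Each stores $O(\bar S)$ chains or counters, and a chain takes $O(\log^5T)$ bits. The two lists take $O(S\log N)$ bits.

**Risk of one block.** In the rest of this proof, constants may depend on $B$, $L$ and $\mu$. Fix a benchmark $M^*$ and condition on the lists. Consider a block of mass $\pi>0$, with $m\ge n$; the other case is symmetric. We bound its expected contribution to $f(\hat M)-f(M^*)$.

If the block is factorized, Theorem 1 and Cauchy–Schwarz give the bound

$$C\log^3T\,\Big(\min\big\{\pi,\sqrt{m\pi/T_0}\big\}+\pi m/\bar S\Big). \tag{6}$$

If it is tabulated, consider a pair seen $h\ge1$ times. Let $\varepsilon$ be the error of its empirical label frequency. Let $e$ be the excess conditional risk of its empirical minimizer over the best score in $[-B,B]$.

The true and empirical risks differ by a $2|\varepsilon|$-Lipschitz function. By strong convexity, their minimizers are within $\sqrt{2e/\mu}$ of each other. Thus $e\le2|\varepsilon|\sqrt{2e/\mu}$, which gives $\mathbb Ee\le2/(\mu h)$. For $h=0$ the excess is at most $B$. We use the standard bound

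$$\mathbb E\,\frac1{1+\mathrm{Bin}(T_0,p)}\le\frac1{T_0p}. \tag{7}$$

After weighting by $D(i,j)$, each pair contributes at most $C/T_0$. The block contributes at most $Cmn/T_0$.

Put $z=\pi T_0/(mn^2)$. Markov's inequality and (7) give

$$\Pr(c_{mn}\ge mn^2)\le z,\qquad\Pr(c_{mn}<mn^2)\le1/z.$$

The counts are independent of the training samples. So tabulation contributes at most $C\min\{mn/T_0,\ \pi/n\}$ in expectation.

**Summing over blocks.** Fix $s\le S$, and let $\bar s$ be the least power of two at least $4s$. If $\bar s>T_0$, then $s/T>1/48$, and the bound for this $s$ holds because all scores are $O(\log T)$. Otherwise $\bar s\le\bar S$, and there are three cases.

*Case $mn\le\bar s$.* Here $m/\bar S\le1/n$, so the bracket in (6) is at most $(\sqrt z+z)mn/T_0$. The block is factorized with probability at most $\min\{1,1/z\}$. Its total contribution is at most $C\log^3T\cdot s/T$.

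*Case $m\le\bar s<mn$.* Put $r=\bar s/m<n$. Then $\sqrt{m\pi/T_0}\le\bar s/T_0+\pi/r$, and both $\pi m/\bar S$ and $\pi/n$ are at most $\pi/r$. The contribution is at most $C\log^3T\,(s/T+\pi/r)$. Moreover, $\pi\le\min\{\hat P_m,\hat Q_r\}$ and $\lceil m/2\rceil\lceil r/2\rceil\ge s$. Averaging over the lists, Lemma 4 gives

$$\mathbb E\pi/r\le2\Phi_s\ln T+\bar s/T_0.$$

*Case $m>\bar s$.* The contribution is at most $C\pi\log^3T$. Pairs outside all blocks contribute at most $B$ times their mass. Together, all these pairs have mass at most $\hat P_{\bar s}+\hat Q_{\bar s}$. Since $P_s,Q_s\le\Phi_s$, Lemma 4 bounds its expectation by $4\Phi_s\ln T+2\bar s/T_0$.

Summing over the $O(\log^2T)$ blocks gives $C\log^6T\,(s/T+\Phi_s)$. Minimize over $s$ and $M^*$. ∎

### A.3 Proofs of the Lower Bounds

**Lemma 5.** *Suppose $\phi=\min\{P_m,Q_n\}>0$. Put $m'=\lceil m/2\rceil$, $n'=\lceil n/2\rceil$ and $w=\phi/(4mn)$. There are partitions of $U$ into $m'$ groups and of $V$ into $n'$ groups, probability vectors $\alpha_a$ and $\beta_b$ on these groups, and a pair distribution $D$ with the given frequencies, such that*

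$$D(i,j)\ge w\,\alpha_a(i)\beta_b(j)\quad\text{for all }a,b,i,j.$$

*Proof.* We first claim that $\sum_{i\in U}\min\{p_i,\phi/m\}\ge\phi$. If the $m$-th largest frequency is at least $\phi/m$, the top $m$ users suffice. Otherwise the users of rank at least $m$ do.

Normalizing gives a probability vector $\alpha$ with $\alpha(i)\le1/m$ and $\phi\alpha(i)\le p_i$. Define $\beta$ likewise for items. Let $D$ be $\phi\,\alpha\otimes\beta$ plus any coupling of the remaining marginal masses.

Greedily form $m'-1$ user groups with $\alpha$-mass in $[\frac1{2m},\frac3{2m})$. The remaining users have mass at least $\frac1{2m}$ and form the last group. Do the same for items. Let $\alpha_a$ and $\beta_b$ be the conditional distributions on the groups. ∎

Below, labels follow the logistic model with true scores $M^*_{ij}\in[-1,1]$. The excess loss of predicting $x$ when the true score is $x^*$ is the Kullback–Leibler divergence $\mathrm{KL}(x^*,x)$ between the two label distributions. The second derivative of the loss is at most $1/4$ everywhere and at least $1/10$ on $[-2,2]$. Hence

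$$\tfrac1{20}\min\{(x-x^*)^2,1\}\le\mathrm{KL}(x^*,x)\le\tfrac18(x-x^*)^2. \tag{8}$$

**Proof of Theorem 3.** Take $m,n$ with $\phi>0$, and by symmetry assume $m\ge n$. Apply Lemma 5. Let $w_{ab}\ge w$ be the mass of the cell formed by user group $a$ and item group $b$. For $0<\gamma\le w/n$ and independent uniform signs $\sigma_{ab}$, set

$$M^*_{ij}=\sigma_{ab}\sqrt{\gamma/w_{ab}}\quad\text{on cell }(a,b).$$

Embed each item of group $b$ as $e_b\in\mathbb R^{n'}$, and each user as its vector of $n'$ scores. All norms are at most one. Since $M^*$ is also the Bayes predictor, $f^*=f(M^*)$.

Let $\hat\sigma_{ab}$ be the sign of $\hat M$ at a fresh pair drawn from cell $(a,b)$. By (8),

$$\mathbb E\big[f(\hat M)-f^*\big]\ge\frac\gamma{20}\sum_{a,b}\Pr(\hat\sigma_{ab}\ne\sigma_{ab}).$$

Suppose that the mutual information $I(\sigma;\hat\sigma)$ is at most $m'n'/10$ bits. The signs are independent, so $\sum_{a,b}I(\sigma_{ab};\hat\sigma_{ab})\le I(\sigma;\hat\sigma)$. Fano's inequality and concavity of the binary entropy then make the average error probability at least $1/4$. The excess risk, averaged over $\sigma$, is thus at least $\gamma mn/320$.

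The information condition holds in two situations.

- *Limited memory.* If $mn\ge40S$, then $I(\sigma;\hat\sigma)\le S\le m'n'/10$. Take $\gamma=w/n$. The excess risk is at least $c\phi/n$.
- *Limited data.* Take $\gamma=\min\{w/n,1/(2T)\}$. Compare the samples with samples whose labels are fair coins. By (8), they carry at most $Tm'n'\gamma/8\le m'n'/16$ nats about $\sigma$, which is less than $m'n'/10$ bits. The excess risk is at least $c\min\{\phi/n,mn/T\}$.

Maximizing over $m$ and $n$, the worst-case excess risk is at least $c\Phi_{40S}$. It is also at least $c\min\{s/T,\Phi_s\}$ for every $s$.

Let $s^*$ be the least $s$ with $s/T\ge\Phi_s$. Since $\Phi_1=1$, we have $s^*\ge2$. If $s^*>40S$, then $\mathcal E(T,40S)\le2\Phi_{40S}$. Otherwise

$$\mathcal E(T,40S)\le\frac{2s^*}T\le4\min\Big\{\frac{s^*-1}T,\ \Phi_{s^*-1}\Big\}.$$

Either way the theorem follows. ∎

**Proof of Proposition 1.** First take $M^*\equiv1$. Users with zero rows have total frequency at least $P_{K+1}$, so (8) gives excess risk at least $P_{K+1}/20$.

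Next apply Lemma 5 with $m=n=4d$, assuming $\phi>0$. Set $M^*=\mathbf 1\{a=b\}$ on cell $(a,b)$, which is realized by unit vectors. Draw independent representatives $i_a\sim\alpha_a$ and $j_b\sim\beta_b$. By (8), any $M$ has excess risk at least

$$\frac w{20}\,\mathbb E\sum_{a,b=1}^{2d}\min\big\{(M_{i_aj_b}-\mathbf 1\{a=b\})^2,\,1\big\}.$$

If $M$ has width $d$, the rows of $(M_{i_aj_b})$ span a subspace $\mathcal L\subset\mathbb R^{2d}$ of dimension at most $d$. The sum over $b$ is at least $\operatorname{dist}(e_a,\mathcal L)^2$, and these squared distances sum to $2d-\dim\mathcal L\ge d$. The excess risk is at least $wd/20=\phi/(1280d)$. Use whichever instance gives the larger bound. ∎

### A.4 Proofs of the Corollaries

**Proof of Corollary 1.** Only $m,n\le K$ contribute to $\Phi_s$. Then $mn\ge s$ forces $\min\{m,n\}\ge s/K$, so $\Phi_s\le K/s$. For $K\le s\le K^2/4$, the choice $m=\lceil K/2\rceil$ and $n=\lceil2s/K\rceil$ gives $\Phi_s\ge K/(6s)$. For $s\le K$, monotonicity gives $\Phi_s\ge1/6$. Minimize $s/T+\Phi_s$ over $s\le S$. ∎

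**Proof of Corollary 2.** Both $P_m$ and $Q_m$ are $O(m^{1-\nu})$ for all $m$, and $\Theta(m^{1-\nu})$ for $m\le4S$.

Let $s\le S$, $m\ge n$ and $mn\ge s$. Then $m\ge\sqrt s$, and the ratio defining $\Phi_s$ is $O(m^{1-\nu}\min\{1,m/s\})$. This bound is largest at $m=\sqrt s$ or $m=s$. The choices $m=n=\lceil\sqrt s\rceil$ and $(m,n)=(s,1)$ attain those values up to constants. Hence

$$\Phi_s=\Theta\big(s^{-\min\{\nu-1,\ \nu/2\}}\big),$$

and minimizing over $s\le S$ gives the formula for $\mathcal E$.

By Proposition 1, worst-case excess risk $\epsilon$ at uniform width requires $K=\Omega(\epsilon^{-1/(\nu-1)})$ and $d=\Omega(\epsilon^{-1/\nu})$. Combining these with $Kd\le S$ proves the last claim. ∎
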